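# Recovery A Posteriori Error Estimators for Constrained Elliptic Optimal Control Problems with Discontinuous Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recovery estimators for convex elliptic control problems with the constraint $u\ge0$, when the desired control jumps across a $C^2$ interface that the mesh does not fit. For piecewise constant controls, under a nondegeneracy assumption, the cut elements generate a surface source of order $h$, and we obtain the resulting expansions of the state and co-state errors. When this source is nonzero, gradient recovery loses asymptotic exactness even on meshes where it is otherwise superconvergent. On periodic meshes, no estimator that is computed from the discrete control on patches of bounded size, and is bounded by its local oscillation, is asymptotically exact for all linear-quadratic problems. This includes nonlinear estimators. In contrast, an explicit recovery on patches that grow arbitrarily slowly is asymptotically exact for discontinuous controls, provided the interface normal is almost nowhere a lattice direction.

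*Mathematics subject classification:* 49M25, 65N15, 65N30.

*Key words:* Convex optimal control problems, Control constraints, Discontinuous controls, Recovery operator, Asymptotic exactness.

## 1. Introduction

Patch recovery [16] is a standard way to estimate finite element errors; see [7] for a survey. For control-constrained elliptic problems, superconvergence of a postprocessed control was proved in [13]. Recovery estimators were analyzed by Li, Liu and Yan [11] and, for general convex costs, by Chen, Fu, Liu, Dai and Wei [3]. For sufficiently regular solutions these estimators are asymptotically exact: the effectivity index, which is the ratio of estimator to error, tends to one. For rough data, residual estimators are reliable and efficient up to constants and data oscillation [9].

In [3] a recovery method is required to be cheap, to work in higher dimensions, and to be independent of the problem data. The analysis there uses a Lipschitz continuous optimal control, but in all three numerical examples the control has a jump. This raises a question. *What do the recovery estimators measure when the control jumps, and can any local, problem-independent recovery of the control be asymptotically exact then?*

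We consider the problem

$$\min_{u\in L^2(\Omega),\ u\ge0}\ \int_\Omega g(x,y)+j(u-u_0), \tag{1.1}$$

$$-\operatorname{div}(A\nabla y)+a_0y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

where $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex polytope and $u_0$ jumps across an interface $\Gamma$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $\|\cdot\|_k$, $|\cdot|_k$ for the $H^k$ norm and seminorm. The constants $c,C>0$ do not depend on $h$.

Under assumptions (A1)–(A3) below, we prove the following.

* Along a subsequence, the scaled state error $(y_h-y)/h$ converges in $L^2$ to the solution $z$ of a linearized optimality system with an explicit source on $\Gamma$ (Theorem 3.1). If gradient recovery is superconvergent for the elliptic projection, its squared estimator misses $h^2|z|_1^2+o(h^2)$ (Theorem 4.1).
* On periodic meshes, we compute the limit of the control estimator when the normal of $\Gamma$ is almost nowhere a lattice direction (Theorem 4.2).
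* On periodic meshes, no local estimator of the control, in the sense of Definition 4.1, is asymptotically exact for all linear-quadratic problems (Theorem 4.3).
* In the setting of Theorem 4.2, arbitrarily slow growth of the patches restores superconvergence and exactness (Theorem 5.1).
* For Example 1 of [3], with exact integration and mesh diagonals crossing the jump, none of the three estimators is asymptotically exact. The control index tends to $4/\sqrt{27}$ (Theorem 6.1).

Limiting effectivity indices on periodic meshes have been studied extensively for elliptic equations [1]. The exact interface estimators reviewed in [7] use the position of the interface. Subcell reconstructions [5, 8] find that position from cell averages, but we shall see that a discrete optimal control can differ from the cell averages by $O(1)$ on cut elements. The closest precedents for Theorem 4.3 concern surface area estimation from binary images [14], and we borrow the device of averaging over translations from that field. A different obstruction for local estimators, concerning coefficient contrast, is proved in [12]. Recovering a shape from the convex hull of its digitization is a classical idea [10].

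Section 2 introduces the discretization. Section 3 derives the error expansion, and Section 4 treats local estimators. The new recovery is constructed in Section 5. Section 6 examines the example, and Section 7 concludes.

## 2. Finite Element Approximation of the Control Problem

Primes on $g$ denote derivatives with respect to $y$. We assume the following.

**(A1)** $A$ is Lipschitz, symmetric and uniformly positive definite, $0\le a_0\in L^\infty(\Omega)$, and $f\in L^2(\Omega)$. The functions $g,g',g''$ are continuous on $\bar\Omega\times\mathbb R$, and $g''\ge0$. The function $j\in C^2(\mathbb R)$ is strictly convex, $j(t)\ge ct^2-C$, and $\beta(\xi):=(j')^{-1}(-\xi)$ is locally Hölder continuous.

**(A2)** $\Gamma=\{d=0\}\cap\bar\Omega$, where $d\in C^2(\mathbb R^n)$ and $\nu:=\nabla d$ has unit length on $\{d=0\}$. The set $\Gamma\cap\partial\Omega$ is null for the surface measure $S$. On $\Omega^\pm=\Omega\cap\{\pm d>0\}$ we have $u_0=u_0^\pm$, with $u_0^\pm$ Lipschitz on $\bar\Omega$.

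Let $a(y,v)=(A\nabla y,\nabla v)+(a_0y,v)$. The problem has a unique solution, characterized by

$$a(y,v)=(f+u,v),\quad a(v,p)=(g'(y),v)\quad\forall v\in H_0^1(\Omega),$$

$$u=\max(0,w),\qquad w=u_0+\beta(p).$$

Here $y,p\in H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$ by [6]. We put $w^\pm=u_0^\pm+\beta(p)$ and $u^\pm=\max(0,w^\pm)$. The last assumption is a nondegeneracy condition.

**(A3)** $w\ne0$ a.e., and there is $L\in L^s(\Omega)$, $n/2<s<\infty$, such that

$$|\beta(\xi)-\beta(p(x))|\le L(x)\,|\xi-p(x)|\qquad\text{for all }\xi\in\mathbb R\text{ and a.e. }x. \tag{2.1}$$

**Remark 2.1.** If $j''\ge c$, then (2.1) holds with constant $L$. For $j(t)=t^4/4$ it holds with $L=\frac43|p|^{-2/3}$, because $t_1^2+t_1t_2+t_2^2\ge\frac34t_1^2$.

Assumptions (A1)–(A3) hold throughout, and $h\to0$ along a sequence. Let $T^h$ be a quasi-uniform simplicial mesh of size comparable to $h$, and $V^h\subset H_0^1(\Omega)$ its linear finite element space. Let $T_U^h$ be a shape-regular simplicial mesh with diameters at most $Ch$, and $\pi^c$ the $L^2$-projection onto its piecewise constants. Discretizing (1.1)–(1.2) in these spaces, with exact integration, gives

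$$a(y_h,v)=(f+u_h,v),\quad a(v,p_h)=(g'(y_h),v)\quad\forall v\in V^h,\qquad u_h=S_hp_h.$$

Here $S_h\xi=\max(0,W_h\xi)$, and the piecewise constant function $W_h\xi$ is determined by

$$\int_\tau\big(j'(W_h\xi-u_0)+\xi\big)=0\qquad\forall\tau\in T_U^h. \tag{2.2}$$

Monotonicity of $j'$ implies

$$\inf_\tau u_0\le W_h\xi-\beta(\pi^c\xi)\le\sup_\tau u_0\ \text{ on }\tau,\qquad (S_h\xi_1-S_h\xi_2,\xi_1-\xi_2)\le0. \tag{2.3}$$

For the elliptic projection $\hat v_h$ of $v\in H^2\cap H_0^1$, and for $v_h\in V^h$, we use the standard estimates [4]

$$\|v-\hat v_h\|+h\|v-\hat v_h\|_1+h^{3/2}\|v-\hat v_h\|_{L^\infty}\le Ch^2\|v\|_2,\qquad\|v_h\|_{L^\infty}\le Ch^{-1/2}\|v_h\|_1. \tag{2.4}$$

Set $q=2s/(s-1)$. The embeddings $H^1\subset L^q$ and $L^{q'}\subset H^{-1}$ are compact, and multiplication by $L$ maps $L^q$ into $L^{q'}$. Interpolation in (2.4) gives $\|p-\hat p_h\|_{L^q}=o(h)$.

Let $\Sigma_\varepsilon=\Omega\cap\{|d|\le\varepsilon\}$. The trace inequality for $v^2$ on the level sets of $d$ gives

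$$|\Sigma_\varepsilon|\le C\varepsilon,\qquad \frac1\varepsilon\int_{\Sigma_\varepsilon}|v|\le C\|v\|^{1/2}\|v\|_1^{1/2}\quad\forall v\in H_0^1(\Omega). \tag{2.5}$$

Finally, $R_h$ is the recovery operator of [3, 11]. The function $R_hv$ is continuous and piecewise linear. At each node it takes the value of the linear function whose element integrals best fit those of $v$, in least squares, on the nodal patch. We use $R_h$ only on quasi-uniform meshes, with patches chosen so that the fit is uniformly stable. Thus $R_h$ is linear, local, uniformly bounded in $L^2$ and $L^\infty$, and preserves constants. On $T^h$ we set $G_hv=R_h\nabla v$.

## 3. Asymptotic Error Analysis

For $\tau\in T_U^h$, let $x_\tau$ be its barycentre and $\theta_\tau=|\tau\cap\Omega^+|/|\tau|$. We call $\tau$ *cut* if $0<\theta_\tau<1$, and denote the union of the uncut elements by $\Omega_h^*$.

**Definition 3.1.** *For $x\in\bar\Omega$ and $\theta\in[0,1]$, let $\Phi(x,\theta)=\max(0,v)$, where*

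$$\theta j'(v-u_0^+(x))+(1-\theta)j'(v-u_0^-(x))+p(x)=0. \tag{3.1}$$

*The defect is $D(x,\theta)=\Phi(x,\theta)-\theta u^+(x)-(1-\theta)u^-(x)$.*

Both functions are continuous, and $D$ vanishes at $\theta=0,1$. To describe how the mesh meets $\Gamma$, define measures on $\bar\Omega\times(0,1)$ by

$$\mu_h=\frac1h\sum_{\tau\text{ cut}}|\tau|\,\delta_{(x_\tau,\theta_\tau)}.$$

We write $\mu_h\to\mu$ for convergence against continuous functions on $\bar\Omega\times[0,1]$ that vanish at $\theta=0,1$. The masses are bounded by (2.5), so a convergent subsequence always exists.

**Lemma 3.1.** *We have*

$$\|y_h-\hat y_h\|_1+\|p_h-\hat p_h\|_1+\|\pi^cp_h-p\|_{L^q}+\|u_h-u\|_{L^1(\Omega_h^*)}\le Ch, \tag{3.2}$$

$$\|y_h-y\|_{L^\infty}+\|\pi^cp_h-p\|_{L^\infty}\le Ch^{1/2}, \tag{3.3}$$

$$\max_\tau\big|u_h|_\tau-\Phi(x_\tau,\theta_\tau)\big|\to0,\qquad\|u_h-u\|_{L^2(\Omega_h^*)}^2=o(h). \tag{3.4}$$

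*Proof.* Compare $u_h$ with the zero control and use $g(x,t)\ge-C(1+|t|)$. This gives $\|u_h\|\le C$. By $H^2$ regularity and (2.4), $y_h$ and then $p_h$ are bounded in $L^\infty$.

Let $\xi$ be $p_h$ or $\hat p_h$. By (2.1) and (2.3), $S_h\xi$ is uniformly bounded, and

$$|S_h\xi-u|\le Ch+L|\pi^c\xi-p|\quad\text{on }\Omega_h^*. \tag{3.5}$$

Applying (2.5) on the cut elements, we obtain

$$\|S_h\xi-u\|_{-1}\le C\big(h+\|\pi^c\xi-p\|_{L^q}\big). \tag{3.6}$$

Since $p\in W^{1,q}$, the right side is $O(h)$ for $\xi=\hat p_h$.

Put $Z=y_h-\hat y_h$, $P=p_h-\hat p_h$ and $\gamma_h=\int_0^1g''(y+t(y_h-y))\,dt$. Then $0\le\gamma_h\le C$, and

$$a(Z,v)=(u_h-u,v),\qquad a(v,P)=(\gamma_h(Z+\hat y_h-y),v)\qquad\forall v\in V^h. \tag{3.7}$$

With $N=\|\gamma_h^{1/2}Z\|$, the second equation gives $\|P\|_1\le C(N+h^2)$. Test the first equation with $P$ and the second with $Z$. By (2.3) and (3.6),

$$N^2\le(u_h-u,P)+Ch^2N\le(S_h\hat p_h-u,P)+Ch^2N\le ChN+Ch^3.$$

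Hence $N+\|P\|_1\le Ch$, and so $\|\pi^cp_h-p\|_{L^q}\le Ch$. Now (3.5)–(3.7) with $\xi=p_h$ yield (3.2). Then (3.3) follows from (2.4) and $p\in C^{0,1/2}$.

On $\tau$ we have $|u_0^\pm-u_0^\pm(x_\tau)|\le Ch$. By monotonicity, $W_hp_h$ is therefore within $Ch$ of the root of (3.1) at $(x_\tau,\theta_\tau)$ with $p(x_\tau)$ replaced by $\pi^cp_h$. This root depends continuously on its parameters, which proves the first part of (3.4). In particular $u_h-u\to0$ uniformly on $\Omega_h^*$. Together with the $L^1$ bound, this proves the second part. □

By (2.1), $j''(\beta(p))\ge1/L>0$ a.e. Set $\kappa=\mathbf 1_{\{w>0\}}/j''(\beta(p))$.

**Theorem 3.1.** *Suppose that $\mu_h\to\mu$. Then*

$$\frac1h\|u_h-\pi^cu\|^2\to\int D^2\,d\mu,\qquad\frac1h\|u_h-u\|^2\to E:=\int\big(\theta(1-\theta)(u^+-u^-)^2+D^2\big)\,d\mu. \tag{3.8}$$

*The distribution $\langle m,v\rangle=\int v(x)D(x,\theta)\,d\mu$ belongs to $H^{-1}(\Omega)$, and*

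$$\frac{y_h-\hat y_h}{h}\to z,\qquad\frac{p_h-\hat p_h}{h}\to r\qquad\text{in }H_0^1(\Omega),$$

*where $(z,r)$ is the unique solution of*

$$a(z,v)+(\kappa r,v)=\langle m,v\rangle,\qquad a(v,r)=(g''(y)z,v)\qquad\forall v\in H_0^1(\Omega). \tag{3.9}$$

*Moreover, $z=0$ if and only if $m=0$. If $g''(y)>0$ a.e., the same is true of $r$.*

*Proof.* The limits (3.8) follow from (3.4) and the continuity of $u^\pm$.

Write $z_h=Z/h$ and $r_h=P/h$, and pass to a subsequence with $r_h\rightharpoonup r$ in $H_0^1$. We find the limit of $(u_h-u)/h$ separately on cut and uncut elements.

Let $m_h$ be its restriction to the cut elements. By (3.4), $(m_h,v)\to\langle m,v\rangle$ for $v\in C_c^\infty(\Omega)$. By (2.5), $|(m_h,v)|\le C\|v\|^{1/2}\|v\|_1^{1/2}$. Rellich's theorem then makes $\{m_h\}$ precompact in $H^{-1}$, so $m_h\to m$ in $H^{-1}$.

Put $w_h=W_hp_h$. On $\Omega_h^*$, the function

$$\epsilon_h=\big(w_h-\beta(\pi^cp_h)-\pi^cu_0\big)/h$$

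is bounded by (2.3). If $x$ lies in an uncut element $\tau$, then (2.2) and (3.3) give

$$0=\int_\tau\big(j'(w_h-u_0)-j'(\beta(\pi^cp_h))\big)=h|\tau|\big(j''(\beta(p(x)))\,\epsilon_h(x)+o(1)\big).$$

Thus $\epsilon_h\to0$ a.e. Using difference quotients, write

$$u_h-u=\chi_h(w_h-w),\qquad\beta(\pi^cp_h)-\beta(p)=-\kappa_h(\pi^cp_h-p)$$

on $\Omega_h^*$, and set $\chi_h=\kappa_h=0$ elsewhere. Then $0\le\chi_h\le1$ and $0\le\kappa_h\le L$. By (A3) and dominated convergence, $\chi_h\to\mathbf 1_{\{w>0\}}$ a.e. and $\chi_h\kappa_h\to\kappa$ in $L^s$. On $\Omega_h^*$,

$$\frac{u_h-u}{h}=\chi_h\epsilon_h+\chi_h\frac{\pi^cu_0-u_0}{h}-\chi_h\kappa_h\Big(\pi^cr_h+\frac{\pi^c(\hat p_h-p)}h+\frac{\pi^cp-p}{h}\Big).$$

The functions $\mathbf 1_{\Omega_h^*}(\pi^cu_0-u_0)/h$ and $(\pi^cp-p)/h$ are bounded in $L^\infty$ and $L^q$, respectively. They have zero element means, so they tend weakly to zero. Also $\pi^cr_h\rightharpoonup r$ and $\pi^c(\hat p_h-p)/h\to0$ in $L^q$. The uncut part therefore tends to $-\kappa r$ weakly in $L^{q'}$, hence strongly in $H^{-1}$.

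We have shown that $(u_h-u)/h\to m-\kappa r$ in $H^{-1}$. Moreover $\gamma_h\to g''(y)$ uniformly. Dividing (3.7) by $h$ and using Galerkin convergence, we see that $(z_h,r_h)$ converges strongly to a solution of (3.9).

If $m=0$, testing (3.9) with $r$ and $z$ gives $(g''(y)z,z)+(\kappa r,r)=0$. Hence $g''(y)z=0$, then $r=0$, and then $z=0$. This proves uniqueness, and so the whole sequence converges. Conversely, $z=0$ forces $r=0$ and $m=0$. If $g''(y)>0$ a.e., then $r=0$ forces $z=0$. □

**Remark 3.1.** By (2.4), $\|y-y_h\|/h\to\|z\|$. Thus the $L^2$ error of the state is exactly of first order when $m\ne0$. For quadratic $j$, (3.1) gives

$$D=-\min\{\theta|w^+|,(1-\theta)|w^-|\}\ \text{ if }w^+w^-<0,\qquad D=0\ \text{ otherwise}. \tag{3.10}$$

In this case the source has one sign, and it arises where the control jumps onto the constraint.

## 4. Limits of Local Recovery Estimators

We begin with the state and the co-state.

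**Theorem 4.1.** *Suppose that $\mu_h\to\mu$ and $\|G_h\hat y_h-\nabla y\|=o(h)$. Then*

$$|y-y_h|_1^2=\|G_hy_h-\nabla y_h\|^2+h^2|z|_1^2+o(h^2). \tag{4.1}$$

*If $z\ne0$, the effectivity index has upper limit less than one. If $z=0$ and $|y-y_h|_1\ge ch$, it tends to one. The same statements hold with $p,r$ in place of $y,z$.*

The hypothesis on $\hat y_h$ is the usual superconvergence of gradient recovery. It holds, for example, for smooth $y$ on planar meshes whose adjacent triangles form parallelograms [15].

*Proof.* By stability and density, $R_hv\to v$ in $L^2$ for every $v\in L^2$. Since $z_h\to z$ in $H^1$, we get $\|G_hz_h-\nabla z_h\|\to0$. Hence

$$\|G_hy_h-\nabla y_h\|=|y-\hat y_h|_1+o(h).$$

By (2.4), $(y-\hat y_h)/h\rightharpoonup0$ in $H_0^1$. The cross term in $|y-\hat y_h-hz_h|_1^2$ is therefore $o(h^2)$, which proves (4.1). The rest follows from (4.1) and $|y-y_h|_1\le Ch$. □

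**Remark 4.1.** If the cut elements of $T_U^h$ have diameter $o(h)$, then $\mu=0$ and $z=r=0$. This gives a further reason for the separate control mesh advocated in [3, 11].

From now on the control meshes are *periodic*. This means that $T_U^h$ consists of simplices of $h\mathcal T$, where $\mathcal T$ is a fixed $\mathbb Z^n$-periodic triangulation of $\mathbb R^n$. Let $\hat\tau_1,\dots,\hat\tau_J$ represent its elements modulo $\mathbb Z^n$. For $M>0$, the patch $\mathcal N_\tau$ consists of the elements $\tau'\in T_U^h$ with $|x_{\tau'}-x_\tau|\le Mh$. For a piecewise constant $v$, let $\underline v_\tau$ and $\overline v_\tau$ be its least and greatest values on $\mathcal N_\tau$, and put $\operatorname{osc}_\tau v=\overline v_\tau-\underline v_\tau$.

**Definition 4.1.** *A local estimator has the form*

$$\eta_h(v)^2=\sum_\tau|\tau|\,F_{\tau,h}(v|_{\mathcal N_\tau}),\qquad0\le F_{\tau,h}(v|_{\mathcal N_\tau})\le C(\operatorname{osc}_\tau v)^2,$$

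*where $M$ is fixed and the $F_{\tau,h}$ are Borel functions independent of the problem data. It is stationary if, outside an $O(h)$ boundary layer, $F_{\tau,h}$ is a continuous function $F_i$ that depends only on the class $i$ of $\tau$.*

For example, $\|R_hv-v\|$ is a stationary local estimator.

**Lemma 4.1.** *For fixed $M$ and sufficiently large $C_0$,*

$$\sum_{|d(x_\tau)|\ge C_0h}|\tau|(\operatorname{osc}_\tau u_h)^2=o(h).$$

*Proof.* Each patch in the sum lies on one side of $\Gamma$. By (2.1) and $p\in W^{1,q}$,

$$\int_{\Omega\cap(\Omega-\zeta)}|u^\pm(x+\zeta)-u^\pm(x)|\,dx\le C|\zeta|.$$

Hence $\sum|\tau|\operatorname{osc}_\tau\pi^cu\le Ch$ over these elements. By (3.2), the same bound holds for $u_h$. The oscillations of $u_h$ tend uniformly to zero by (3.4), and the claim follows. □

We call $\Gamma$ *nonresonant* if, for $S$-a.e. $x$, the normal $\nu(x)$ is not a multiple of an integer vector. Equivalently, $\nu(x)\cdot\mathbb Z^n$ is dense in $\mathbb R$. Surfaces of nonvanishing Gauss curvature are nonresonant, and so are hyperplanes outside a countable set of directions. The next lemma is a form of Weyl's equidistribution principle.

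**Lemma 4.2.** *If $\Gamma$ is nonresonant and $\psi\in C_c(\Omega\times\mathbb R)$, then*

$$h^{n-1}\sum_{k\in\mathbb Z^n}\psi\big(hk,d(hk)/h\big)\to\int_\Gamma\int_{\mathbb R}\psi\,dt\,dS.$$

*Proof.* By (2.5), the left sides define measures that are uniformly bounded on compact sets. Any vague limit $\Lambda$ is carried by $\Gamma\times\mathbb R$. Replacing $k$ by $k+l$ shows that $\Lambda$ is invariant under $(x,t)\mapsto(x,t+\nu(x)\cdot l)$ for every $l\in\mathbb Z^n$.

Compute the limit of $h^{-1}\int\psi(x,d(x)/h)\,dx$ in two ways: by splitting into the cubes $h(k+[0,1]^n)$, and by the coarea formula. This gives

$$\int\!\!\int_{[0,1]^n}\psi(x,t+\nu(x)\cdot\zeta)\,d\zeta\,d\Lambda=\int_\Gamma\int_{\mathbb R}\psi\,dt\,dS. \tag{4.2}$$

Thus $\Lambda(B\times\mathbb R)=0$ whenever $S(B)=0$, and we may disintegrate $\Lambda=\Lambda_x(dt)\,dS(x)$. For a.e. $x$, the Radon measure $\Lambda_x$ is invariant under a dense group of translations. It is therefore a multiple of Lebesgue measure, and the multiple is one by (4.2). □

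For $\hat\tau\in\mathcal T$ put

$$\theta_{\hat\tau}(x,t)=\frac{|\{\zeta\in\hat\tau:\nu(x)\cdot\zeta+t>0\}|}{|\hat\tau|},\qquad U_{x,t}|_{\hat\tau}=\Phi(x,\theta_{\hat\tau}(x,t)).$$

**Theorem 4.2.** *Let the control meshes be periodic and $\Gamma$ nonresonant. Then $\mu_h\to\mu$, where*

$$\int\psi\,d\mu=\sum_{i=1}^J|\hat\tau_i|\int_\Gamma\int_{\mathbb R}\psi(x,\theta_{\hat\tau_i}(x,t))\,dt\,dS.$$

*Every stationary local estimator satisfies*

$$\frac1h\eta_h(u_h)^2\to E_\eta:=\sum_{i=1}^J|\hat\tau_i|\int_\Gamma\int_{\mathbb R}F_i(U_{x,t})\,dt\,dS.$$

*If $u^+\ne u^-$ somewhere on $\Gamma\cap\Omega$, then $E>0$ and the effectivity index tends to $(E_\eta/E)^{1/2}$.*

*Proof.* By Lemma 4.1, only elements in a strip $\Sigma_{Ch}$ matter. By (A2), those within distance $\varepsilon$ of $\partial\Omega$ make a contribution that vanishes as first $h\to0$ and then $\varepsilon\to0$.

Let $|d(hk)|\le Ch$ and let $\hat\tau$ range over a fixed finite set. By Taylor's formula, the element $h(k+\hat\tau)$ has volume fraction $\theta_{\hat\tau}(hk,d(hk)/h)+o(1)$, uniformly in $k$. By (3.4), the corresponding value of $u_h$ is $U_{hk,d(hk)/h}|_{\hat\tau}+o(1)$. Both integrands in the statement are continuous and vanish for large $|t|$, so Lemma 4.2 gives the two limits. The last assertion follows from (3.8). □

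**Remark 4.2.** In this setting, let $j$ be quadratic. By (3.10), $m\ne0$ exactly when $w^+w^-<0$ somewhere on $\Gamma\cap\Omega$. If this never happens, then $D=0$ on $\Gamma\cap\Omega$. For large fixed $M$, the choice

$$F=(\overline v_\tau-v|_\tau)(v|_\tau-\underline v_\tau),$$

suggested by the equality case of the variance bound in [2], then gives $E_\eta=E$. So a jump alone does not prevent local exactness. The next theorem shows that a jump onto the constraint does.

Fix $\rho\ge0$ and a unit vector $\nu$ for which distinct vertices of $\mathcal T$ have distinct heights $\nu\cdot x$. Almost every $\nu$ has this property. For $0<\lambda<1$ and $t\in I:=\{\nu\cdot x:x\in\Omega\}$, let $H_t=\{\nu\cdot x>t\}$ and consider

$$\min_{u\ge0}\ \frac\rho2\|y\|^2+\frac12\|u-u_0\|^2,\qquad-\Delta y=u-\mathbf 1_{H_t},\quad y|_{\partial\Omega}=0, \tag{4.3}$$

where $u_0=1$ in $H_t$ and $u_0=1-\lambda^{-n}$ elsewhere. The solution is $u=\mathbf 1_{H_t}$, $y=p=0$, and (A1)–(A3) hold.

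**Theorem 4.3.** *Let $\eta_h$ be a local estimator on periodic meshes. If $\rho>0$, assume also that the $F_{\tau,h}$ are uniformly equicontinuous on bounded sets. Then there is $\lambda_0>0$ such that, for all but at most two $\lambda\in(0,\lambda_0]$, the relation*

$$\eta_h(u_h)/\|u-u_h\|\to1 \tag{4.4}$$

*fails for problem (4.3) on a set of $t\in I$ of positive measure.*

*Proof.* We shall show that, after integration in $t$, every local estimator is affine in $\lambda$ while the error is strictly convex.

*Step 1: removing the co-state.* Put $\sigma_\tau(t)=|\tau\setminus H_t|/|\tau|$ and

$$\bar u_h|_\tau=\max(0,\pi^cu_0)|_\tau=(1-\lambda^{-n}\sigma_\tau(t))_+.$$

If $\rho=0$, then $u_h=\bar u_h$. If $\rho>0$, then $|u_h-\bar u_h|\le|\pi^cp_h|$, which is $O(h)$ in $L^2$ and $o(1)$ in $L^\infty$ by Lemma 3.1. Patches on which $\bar u_h$ is constant contribute $O(h^2)$ to $\eta_h(u_h)^2$. The remaining elements have total volume $O(h)$, and there we use equicontinuity. In both cases,

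$$\eta_h(u_h)^2=\eta_h(\bar u_h)^2+o(h),\qquad\|u-u_h\|^2=\|u-\bar u_h\|^2+o(h).$$

The quantities $\eta_h(\bar u_h)^2$ and $\|u-\bar u_h\|^2$ are at most $Ch$, uniformly in $t$, and vanish for $t\notin I$. So if (4.4) holds for a.e. $t$, dominated convergence gives

$$X_h(\lambda):=\frac1h\int_{\mathbb R}\big(\|u-\bar u_h\|^2-\eta_h(\bar u_h)^2\big)\,dt\to0. \tag{4.5}$$

*Step 2: the discrete profile.* By periodicity, there is $\delta>0$ such that the heights of distinct vertices in any one patch differ by at least $\delta h$. Let $t_\tau=\min_{\bar\tau}\nu\cdot x$. Let $\ell_\tau h$ be the geometric mean of the heights of the other $n$ vertices of $\tau$ above $t_\tau$. Then $\delta\le\ell_\tau\le\ell$ for a constant $\ell$, and

$$\sigma_\tau(t)=\Big(\frac{t-t_\tau}{\ell_\tau h}\Big)^n\qquad\text{for }0\le t-t_\tau\le\delta h.$$

Take $\lambda\le\lambda_0:=\delta/(2\ell)$. Since $\sigma_\tau$ is nondecreasing, for every $t\in\mathbb R$ we have

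$$\bar u_h|_\tau=\phi\Big(\frac{t-t_\tau}{\lambda\ell_\tau h}\Big),\qquad\phi(\xi)=\big(1-(\xi_+)^n\big)_+. \tag{4.6}$$

*Step 3: the estimator.* Fix a patch, and let $t_1<\dots<t_K$ be the distinct values of $t_{\tau'}$ in it. The intervals $[t_i,t_i+\lambda\ell h]$ are disjoint. By (4.6), on the $i$-th interval the vector of patch values is a function of $(t-t_i)/\lambda$ alone. The integral of $F_{\tau,h}$ over this interval is therefore proportional to $\lambda$.

Between consecutive intervals, the patch values form a vector of zeros and ones that is independent of $t$ and $\lambda$. The length of each gap is affine in $\lambda$. Before the first interval and after the last, $\bar u_h$ is constant on the patch, so $F_{\tau,h}=0$. Consequently $\int\eta_h(\bar u_h)^2\,dt$ is affine in $\lambda$.

*Step 4: the error.* With $v=\bar u_h|_\tau$,

$$\frac1{|\tau|}\int_\tau(u-\bar u_h)^2=\sigma_\tau v^2+(1-\sigma_\tau)(1-v)^2=(1-v)^2-\sigma_\tau+2\sigma_\tau v.$$

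This vanishes unless $t$ lies in the range of heights of $\tau$. Over that range, the integral of $(1-v)^2$ is affine in $\lambda$ by (4.6), and that of $\sigma_\tau$ is independent of $\lambda$. The last term gives

$$2\lambda^{n+1}\ell_\tau h\int_0^1\xi^n(1-\xi^n)\,d\xi=\frac{2n\,\ell_\tau h}{(n+1)(2n+1)}\,\lambda^{n+1}.$$

Steps 3 and 4 show that, on $(0,\lambda_0]$,

$$X_h(\lambda)=c_{0,h}+c_{1,h}\lambda+c_{2,h}\lambda^{n+1},\qquad c_{2,h}\ge\frac{2n\,\delta\,|\Omega|}{(n+1)(2n+1)}.$$

The second divided difference of $X_h$ at any three distinct points is thus bounded away from zero as $h\to0$. Hence (4.5) cannot hold for three values of $\lambda$. □

**Remark 4.3.** The interface in (4.3) is nonresonant and $w^+w^-<0$, so $z\ne0$. Since $y=0$, (4.1) shows that the effectivity index of $\|G_hy_h-\nabla y_h\|$ tends to zero for this problem.

## 5. Global $L^2$ Superconvergence by Nonlinear Recovery

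If the data $u_0$ and $j$ may be used, the obstruction disappears. Indeed, by (2.1), (2.4) and Lemma 3.1, the postprocessed control $\max(0,u_0+\beta(p_h))$ of [13] has error $O(h)$ in $L^1$ and $o(1)$ in $L^\infty$, hence $o(h^{1/2})$ in $L^2$. We now reach this accuracy from $u_h$ alone.

Choose any $M=M_h\to\infty$ with $M_h\le|\log h|$. Given a piecewise constant $v$, call $\tau'\in\mathcal N_\tau$ *marked* if $v|_{\tau'}\ge\overline v_\tau-1/M$. Let $K_\tau$ be the closed convex hull of the marked elements. On $\tau$ define

$$Q_hv=\begin{cases}R_hv,&\text{if }\operatorname{osc}_\tau v\le2/M,\\[2pt] \underline v_\tau+(\overline v_\tau-\underline v_\tau)\mathbf 1_{K_\tau},&\text{otherwise.}\end{cases}$$

The estimator $\|Q_hv-v\|$ satisfies all requirements on a local estimator except that $M$ is not fixed. The construction uses the upper side of the jump, where the constraint cannot be active.

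**Lemma 5.1.** *Let $\nu\cdot\mathbb Z^n$ be dense in $\mathbb R$, and let $\delta>0$. There is $\varrho$ such that every $\zeta\in\mathbb R^n$ lies in the convex hull of the closed elements of $\mathcal T$ contained in*

$$\{\zeta':|\zeta'-\zeta|<\varrho,\ \ \nu\cdot(\zeta'-\zeta)>-\delta\}.$$

*Proof.* Let $B$ be the union of the closed elements contained in $\{\nu\cdot(\zeta'-\zeta)>-\delta\}$. Suppose that $\zeta$ is not interior to the convex hull of $B$. Then some $e\ne0$ satisfies $e\cdot(\zeta'-\zeta)\ge0$ on $B$. As $B$ contains a half-space with inner normal $\nu$, the vector $e$ is a positive multiple of $\nu$. But by density, some element has its lowest vertex at a relative height in $(-\delta,0)$. This is a contradiction.

Hence $\zeta$ is interior to the convex hull of finitely many of these elements. The same elements serve for all points near $\zeta$. Periodicity and compactness give a uniform $\varrho$. □

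**Theorem 5.1.** *Let the control meshes be periodic and $\Gamma$ nonresonant. Then*

$$\|Q_hu_h-u\|=o(h^{1/2}).$$

*If $u^+\ne u^-$ somewhere on $\Gamma\cap\Omega$, then*

$$\lim_{h\to0}\frac{\|Q_hu_h-u_h\|}{\|u-u_h\|}=1.$$

*If $u_0$ is Lipschitz on $\Omega$, then $Q_hu_h=R_hu_h$ for small $h$.*

*Proof.* Write $v=u_h$. By (2.3), (3.3) and the Hölder continuity of $\beta$ and $p$, there is $\omega=Ch^\gamma$, $\gamma>0$, with the following property. For $|x-x_\tau|\le Ch$ and $\tau'\in\mathcal N_\tau$:

* if $\tau'$ is an uncut element of $\Omega^\pm$, then $|v|_{\tau'}-u^\pm(x)|\le\omega$;
* if $\tau'$ is cut, then $v|_{\tau'}$ is within $\omega$ of the interval with endpoints $u^-(x)$ and $u^+(x)$.

Note that $M\omega\to0$ and $(Mh)^2=o(h)$. For Lipschitz $u_0$ we may take $u_0^+=u_0^-$. Then $\operatorname{osc}_\tau v\le2\omega$, which proves the last assertion.

*Step 1: elements with $|d(x_\tau)|\ge C_0h$.* Those on which the first branch is used contribute $o(h)$ to $\|Q_hv-u\|^2$, by (3.4) and Lemma 4.1 applied to the fixed patches of $R_h$.

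If the second branch is used, the patch meets both sides of $\Gamma$, so $\tau\subset\Sigma_{CMh}$. By symmetry assume $u^+(x_\tau)\ge u^-(x_\tau)$. If $\tau\subset\Omega^+$, then $v|_\tau\ge\overline v_\tau-2\omega$. So $\tau$ is marked, and $Q_hv=\overline v_\tau=u+O(\omega)$ on $\tau$.

If $\tau\subset\Omega^-$, every uncut element of the patch in $\Omega^-$ has value at most $\underline v_\tau+2\omega<\overline v_\tau-1/M$. All marked elements therefore meet $\Omega^+$, and Taylor's formula gives $d\ge-Ch-C(Mh)^2$ on $K_\tau$. For large $C_0$, the set $K_\tau$ misses $\tau$, so $Q_hv=\underline v_\tau=u+O(\omega)$ on $\tau$.

The second branch thus contributes $O(Mh\omega^2)=o(h)$.

*Step 2: the remaining strip.* Use the coordinates $x+ht\nu(x)$, with $x\in\Gamma$ and $|t|\le C$. Since $Q_hv$ is bounded, the part near $\partial\Omega$ is negligible by (A2). By dominated convergence it suffices to prove

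$$(Q_hv-u)(x+ht\nu)\to0 \tag{5.1}$$

whenever $x\in\Gamma\cap\Omega$, $\nu(x)\cdot\mathbb Z^n$ is dense, and $t\ne0$.

Let $\tau$ contain $x+ht\nu$. For small $h$, its patch contains uncut elements on both sides. Hence $\underline v_\tau$ and $\overline v_\tau$ are within $\omega$ of the smaller and the larger of $u^\pm(x)$. If $u^+(x)=u^-(x)$, both branches satisfy (5.1). Otherwise assume $u^+(x)>u^-(x)$. The second branch is then used, and we must show that eventually $x+ht\nu\in K_\tau$ if and only if $t>0$.

Let $t>0$. Every element of the patch contained in $\{\zeta:\nu\cdot(\zeta-x)>th/2\}$ lies in $\Omega^+$ and is marked. Since $M\to\infty$, Lemma 5.1 with $\delta=t/2$ gives $x+ht\nu\in K_\tau$.

Let $t<0$. As $u^+(x)>u^-(x)\ge0$, we have $u^+(x)=w^+(x)$ and $u_0^+(x)>u_0^-(x)$. For $\theta<1$, the left side of (3.1) is then positive at the value $u^+(x)$. Hence

$$\Phi(x,\theta)<u^+(x)\qquad\text{for all }\theta<1.$$

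By (3.4), marked elements satisfy $\Phi(x,\theta_{\tau'})\ge u^+(x)-o(1)$. So $\theta_{\tau'}\to1$ uniformly over them. On the other hand, an element of the patch that meets $\{\nu\cdot(\zeta-x)\le th/2\}$ has at least a fixed positive fraction of its volume in $\Omega^-$. Thus no marked element meets this half-space for small $h$, and $x+ht\nu\notin K_\tau$.

This proves (5.1) and the first assertion. The second follows from the triangle inequality, since $\|u-u_h\|^2/h\to E>0$ by Theorem 4.2. □

## 6. A Numerical Example Revisited

In Example 1 of [3], $\Omega=(0,1)^2$, $A=I$, $a_0=1$, $g=\frac14(y-y_0)^4$ and $j(t)=\frac14t^4$. The desired control is

$$u_0=2-\sin\frac{\pi x_1}2-\sin\frac{\pi x_2}2+\mathbf 1_{\{x_1+x_2>1\}},$$

and $f,y_0$ are chosen so that $y=p=\sin\pi x_1\sin\pi x_2$. We take $T^h=T_U^h$, formed by squares of side $h$ divided by the diagonals parallel to $(1,1)$. The interface is resonant, but the limits can be computed directly.

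**Theorem 6.1.** *For this problem and these meshes, with exact integration,*

$$\lim_{h\to0}\frac{\|R_hu_h-u_h\|}{\|u-u_h\|}=\frac4{\sqrt{27}}=0.7698\ldots$$

*The effectivity indices of $\|G_hy_h-\nabla y_h\|$ and $\|G_hp_h-\nabla p_h\|$ have upper limits less than one. The estimator $\|Q_hu_h-u_h\|$ is asymptotically exact.*

*Proof.* Assumptions (A1) and (A2) are clear. Assumption (A3) holds because $p^{-2/3}\in L^s$ for $1<s<3/2$, and $w^\pm$ are nonconstant analytic functions in $\Omega$.

Give each node the level $(x_1+x_2-1)/h$. Each triangle has vertices of levels $k-1,k,k+1$ for some $k$, which we call its level. The cut triangles are those of level zero, and $\Gamma$ bisects them. Hence $\mu_h\to dx_1\otimes\delta_{1/2}$, with $\Gamma$ parametrized by $x_1$. Put $b_1=\Phi(\cdot,\frac12)-u^-$ and $b_2=u^+-\Phi(\cdot,\frac12)$. By (3.8),

$$E=\frac12\int_0^1(b_1^2+b_2^2)\,dx_1>0.$$

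An interior nodal patch is centrally symmetric, so $R_h$ takes the mean of its six values. A node of level $k$ meets two triangles of each of the levels $k-1,k,k+1$. By (3.4), the vertex values $v_i$ of $3(R_hu_h-u_h)$ are as follows, up to $o(1)$.

| level | $(v_1,v_2,v_3)$ | $\sum v_i^2+(\sum v_i)^2$ |
|---|---|---|
| $-2$ | $(0,\,0,\,b_1)$ | $2b_1^2$ |
| $-1$ | $(0,\,b_1,\,2b_1+b_2)$ | $14b_1^2+10b_1b_2+2b_2^2$ |
| $0$ | $(-2b_1,\,b_2-b_1,\,2b_2)$ | $14b_1^2-20b_1b_2+14b_2^2$ |
| $1$ | $(-b_1-2b_2,\,-b_2,\,0)$ | $2b_1^2+10b_1b_2+14b_2^2$ |
| $2$ | $(-b_2,\,0,\,0)$ | $2b_2^2$ |

The mean square of a linear function on a triangle is one twelfth of the last column, and that column sums to $32(b_1^2+b_2^2)$. All other levels contribute $o(h)$, by (3.4) and Lemma 4.1. So do the boundedly many elements near the ends of $\Gamma$. Therefore

$$\frac1h\|R_hu_h-u_h\|^2\to\frac{32}{9\cdot12}\int_0^1(b_1^2+b_2^2)\,dx_1=\frac{16}{27}E.$$

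On $\Gamma\cap\Omega$ near $(0,1)$ we have $u^->0$ and $p>0$. There (3.1) gives $\Phi(\cdot,\frac12)=u_0^-+\frac12-\xi$, where $\xi^3+\frac34\xi=p$. Thus $D=p^{1/3}-\xi>0$, and $m\ne0$. Since $g''(y)>0$ in $\Omega$, both $z$ and $r$ are nonzero, and Theorem 4.1 applies.

The proof of Theorem 5.1 uses nonresonance only for $E>0$ and for the case $t>0$. Here that case is immediate: the triangles of positive level in the patch are marked, and those of level one have a vertex on $\Gamma$. □

The control indices obtained from Table 5.1 of [3] are $0.773$, $0.830$, $0.808$, $0.789$ and $0.805$. They stay near the value in Theorem 6.1 and show no trend toward one. The direction of the diagonals and the quadrature rule are not specified there, so this comparison is only indicative. There is no conflict with the theorems of [3], whose hypotheses exclude this example.

## 7. Conclusions and Discussions

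When the control jumps across an unfitted interface, the discrete optimal control need not be close to the element averages of the exact one. The defect acts as a surface source that gradient recovery does not detect. On periodic meshes, the constraint also prevents every local estimator of Definition 4.1 from being exact for all linear-quadratic problems. For nonresonant interfaces, arbitrarily slow growth of the patches removes this obstruction.

Theorem 4.3 concerns estimators computed from $u_h$ alone, and it does not exclude indices close to one. The best index attainable for a given patch size, a convergence rate for $Q_h$, and the extension of Theorems 4.3 and 5.1 to adaptive meshes remain open.
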